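# Escaping Saddle Points with Two-point Estimators: A Short Proof via Second Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren, Tang and Li (2023) showed that perturbed zeroth-order gradient descent escapes saddle points in dimension $d$ using $2m$ function evaluations per iteration, for any $1\le m\le d$. We give a short, self-contained proof of their theorem. Function decrease is obtained by viewing the estimator as the gradient multiplied by a positive semidefinite matrix. Escape from saddle points follows from two moments of the difference between coupled runs. The proof also allows a larger step-size. As a result, the same algorithm finds $(\epsilon,\sqrt{\rho\epsilon})$-second order stationary points, where $\rho$ is the Hessian Lipschitz constant, in $\tilde O(d/\epsilon^2)$ function evaluations rather than $\tilde O(d/\epsilon^{2.5})$, with no strict saddle assumption.

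## 1. Introduction

A two-point estimator replaces the gradient by a finite difference along one random direction. Descent with this estimator finds an $\epsilon$-first order stationary point of a smooth nonconvex function in $O(d/\epsilon^2)$ evaluations (Nesterov & Spokoiny, 2017). Such a point may be a saddle. First-order methods avoid saddles by adding small perturbations (Ge et al., 2015; Jin et al., 2017), and so do zeroth-order methods that spend $\Omega(d)$ evaluations on each step (Vlatakis-Gkaragkounis et al., 2019).

Ren et al. (2023) proved that two evaluations per step are enough. The obstacle is the estimator's noise, which is not subGaussian and has variance of order $d\|\nabla f(x)\|^2$. Their proof controls this noise with high probability throughout. It takes more than twenty lemmas, including a case analysis over short time intervals and a purpose-built concentration inequality for vector martingales. We know of no shorter proof, which suggests the following question.

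> **How much control of the estimator's noise does escaping saddle points require?**

**Our Contribution.** Near a saddle point, two moments suffice. We prove the full theorem of Ren et al. (2023): for the same algorithm and every batch size, half of the iterates are second order stationary, with polylogarithmic dependence on the failure probability. The proof has three steps.

1. One descent inequality bounds the sum of squared gradients over the whole run.
2. By Cauchy–Schwarz, the iterates can therefore travel far only rarely.
3. From a point of negative curvature they travel far with probability at least $1/3$, so such points are rare.

We use no result of Ren et al. (2023). The only concentration tools are the classical bound on the norm of a Gaussian matrix and a scalar inequality that we prove in a few lines. Table 1 shows the resulting bound.

| | Iterations | Evaluations per iteration |
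|---|---|---|
| Vlatakis-Gkaragkounis et al. (2019); Zhang et al. (2022) | $\tilde O(1/\epsilon^2)$ | $\tilde O(d)$ |
| Ren et al. (2023) | $\tilde O(d/(m\bar\psi\epsilon^2))$ | $2m$ |
| This paper, same algorithm | $\tilde O(d/(m\epsilon^2))$ | $2m$ |

*Table 1. Cost of finding an $(\epsilon,O(\sqrt\epsilon))$-second order stationary point. The parameter $\bar\psi\le1$ is defined in Remark 1. It has order $\sqrt\epsilon$ for general functions.*

*Related Work.* Appendix A identifies the sources of the ideas we borrow.

## 2. Problem Setup

Norms are Euclidean for vectors and spectral for matrices.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is twice differentiable and $f^*:=\inf f>-\infty$. Its gradient is $L$-Lipschitz and its Hessian is $\rho$-Lipschitz, where $L,\rho>0$.

**Definition 1.** We call $x$ an *$(\epsilon,\varphi)$-second order stationary point* when $\|\nabla f(x)\|<\epsilon$ and $\lambda_{\min}(\nabla^2f(x))>-\varphi$.

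**Definition 2.** For $\psi>\varrho>0$, we call $f$ *$(\epsilon,\psi,\varrho)$-strict saddle* when each of its $(\epsilon,\psi)$-second order stationary points is also $(\epsilon,\varrho)$-second order stationary.

**Algorithm 1** (ZOPGD; Ren et al., 2023). The inputs are $x_0$, a step-size $\eta>0$, radii $u,r>0$ and a batch size $1\le m\le d$. At step $t=0,1,\dots$, draw $Z_{t,1},\dots,Z_{t,m}\sim\mathcal N(0,I)$ and $Y_t\sim\mathcal N(0,\frac{r^2}{d}I)$ independently, and set
$$
x_{t+1}=x_t-\eta\big(G_t(x_t)+Y_t\big),\qquad G_t(x):=\frac1m\sum_{i=1}^m\frac{f(x+uZ_{t,i})-f(x-uZ_{t,i})}{2u}\,Z_{t,i}.
$$

Write $\Delta:=f(x_0)-f^*$. In the theorem, the parameter $\iota$ collects all logarithmic factors. Constants are not optimized.

**Theorem 1 (Main result).** *Let Assumption 1 hold. Let $\epsilon>0$, $0<\varphi\le L$, $\delta\in(0,1)$ and $\iota\ge1$, and put*
$$
\alpha:=\frac{10^{-4}}{\iota},\qquad \nu:=\min\Big\{\frac{\epsilon}{20},\ \frac{\alpha^2\varphi^2}{\rho}\Big\}.
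$$
*Suppose that $\eta,u,r$ and the integer $T\ge1$ satisfy*
$$
\eta\le\frac{\alpha m}{12dL},\qquad u\le\frac{\sqrt{\nu/\rho}}{7d\iota},\qquad r\le\frac{\nu}{7\sqrt\iota},\qquad T\ge\frac{\Delta}{\eta\nu^2},\tag{1}
$$
$$
\iota\ge\log\max\Big\{\frac{6mT}{\delta},\ \frac{\varphi\sqrt d}{\rho\eta r}\Big\}.\tag{2}
$$
*Then, with probability at least $1-\delta$, at least half of $x_0,\dots,x_{T-1}$ are $(\epsilon,\varphi)$-second order stationary points.*

*Remark 1 (The theorem of Ren et al.).* Suppose $\sqrt{\rho\epsilon}\le\min\{1,L\}$. Let $\bar\psi=\min\{\psi,1,L\}$ if $f$ is $(\epsilon,\psi,\sqrt{\rho\epsilon})$-strict saddle, and $\bar\psi=\sqrt{\rho\epsilon}$ otherwise. Take $\varphi=\bar\psi$. In both cases the points given by Theorem 1 are $(\epsilon,\sqrt{\rho\epsilon})$-second order stationary. Since $\alpha^2\epsilon\le\nu\le\epsilon$, the conditions (1) read
$$
\eta=\tilde O\Big(\frac m{dL}\Big),\qquad u=\tilde O\Big(\frac{\sqrt\epsilon}{\sqrt\rho\,d}\Big),\qquad r=\tilde O(\epsilon),\qquad T=\tilde\Omega\Big(\frac{\Delta}{\eta\epsilon^2}+\frac{\rho^2\Delta}{\eta\bar\psi^4}\Big).
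$$
Ren et al. (2023, Theorem 1, with formal version Theorem 2) have these conditions on $r$ and $T$, together with the more restrictive
$$
\eta=\tilde O\Big(\frac{m\bar\psi}{d\max\{L,L^2\}}\Big),\qquad u=\tilde O\Big(\frac{\min\{\sqrt\epsilon,\sqrt r\}}{\sqrt\rho\,d}\Big).
$$
Their logarithmic factors, like (2), involve $T/\delta$ and $1/(\eta r)$. Theorem 1 therefore contains their result.

*Remark 2 (Sample complexity).* Take $\varphi=\sqrt{\rho\epsilon}\le L$, so that $\nu=\alpha^2\epsilon$. Choose the largest $\eta,u,r$ and the smallest $T$ allowed by (1). The two quantities in (2) are then $O\big((m+\iota^5dL\Delta/\epsilon^2)/\delta\big)$ and $O\big(\iota^{7/2}d^{3/2}L/\sqrt{\rho\epsilon}\big)$. Hence (2) holds with
$$
\iota=C\log\Big(\frac d\delta\Big(2+\frac{L\Delta}{\epsilon^2}+\frac L{\sqrt{\rho\epsilon}}\Big)\Big)
$$
for an absolute constant $C$. The algorithm uses $2mT=O(m+\iota^5dL\Delta/\epsilon^2)$ function evaluations.

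**Comparison to existing methods.** Up to logarithms, this is $d$ times the gradient complexity of perturbed gradient descent (Jin et al., 2017). In $d$ and $\epsilon$ it matches the methods in the first row of Table 1, even when $m=1$.

## 3. Proof strategy and key steps in the zeroth-order setting

We work under the hypotheses of Theorem 1 from now on. Define the finite difference error
$$
e(x,z):=\frac{f(x+uz)-f(x-uz)}{2u}-z^\top\nabla f(x).
$$
With $g_t:=\nabla f(x_t)$, the update becomes
$$
x_{t+1}=x_t-\eta(A_tg_t+\xi_t),\tag{3}
$$
where
$$
A_t:=\frac1m\sum_{i=1}^mZ_{t,i}Z_{t,i}^\top,\qquad \xi_t:=Y_t+\frac1m\sum_{i=1}^me(x_t,Z_{t,i})Z_{t,i}.
$$
We measure progress by $q_t:=g_t^\top A_tg_t\ge0$. The scales for variance, distance, time and function value are
$$
K:=\frac{12d}m,\qquad R:=\frac{\alpha\varphi}\rho,\qquad N:=\Big\lceil\frac{3\iota}{\eta\varphi}\Big\rceil,\qquad B:=5T\eta\nu^2 .
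$$

### 3.1 Bounding the gradients along the run

**Challenge.** For small $m$, the noise $(A_t-I)g_t$ is typically much larger than $g_t$.

**High-level proof outline.** We do not separate this noise from the gradient. Since $A_t\succeq0$, we have $\|A_tg_t\|^2\le\|A_t\|q_t$. The quadratic term in the descent inequality is thus a small fraction of the linear term, however poorly the sampled directions align with $g_t$. It remains to compare $\sum q_t$ with $\sum\|g_t\|^2$, which is a scalar lower tail estimate.

**Proposition 1 (Function decrease).** *There is an event $\mathcal E$, with $\mathbb P(\mathcal E^c)\le(m+4)Te^{-\iota}$, on which*
$$
\sum_{t<T}\big(q_t+\|g_t\|^2\big)\le40T\nu^2,\qquad \max_{t\le T}f(x_t)-f^*\le B,\qquad \max_{t<T}\Big\|\sum_{s=t}^{t+N-1}A_s\Big\|\le4N .
$$

### 3.2 Moving away from saddle points

Let $M_t$ be the indicator of the event $\max_{k\le N}\|x_{t+k}-x_t\|>R$. Such movement is rare overall, but likely at points of negative curvature.

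**Proposition 2 (Improve or Localize).** *On $\mathcal E$, we have $\sum_{t=0}^{T-N}M_t\le T/100$.*

**Proposition 3 (Escape).** *If Algorithm 1 is started at any point whose Hessian has an eigenvalue at most $-\varphi$, then $\mathbb P(M_0=1)\ge1/3$.*

**Challenge.** Consider two runs that differ along a direction of curvature $-\gamma$. Their difference $w$ should grow like $(1+\eta\gamma)^t$, despite multiplicative noise. If $J$ is the average Hessian between the runs, one step adds variance of about $K\eta^2\|Jw\|^2$. The bound $\|Jw\|\le L\|w\|$ leads to the factor $\bar\psi$ in the step-size of Ren et al. (2023).

**High-level proof outline.** We combine this variance with the drift $-2\eta w^\top Jw$, which absorbs it in every direction of positive curvature. The second moment of $w$ then grows at almost the same rate as the square of its mean. Only constant probability is needed, so Markov's inequality finishes the argument.

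## 4. Conclusion

The saddle point guarantee for two-point estimators follows from a descent inequality, Cauchy–Schwarz and a second moment computation. The same argument shows that, up to logarithms, the algorithm reaches second order stationarity within the classical $O(d/\epsilon^2)$ bound for first order stationarity. Complete proofs are in Appendices B–F.

## References

- Chen, Z., Li, Y., and Li, Z. Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535, 2025.
- Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- Fang, C., Lin, Z., and Zhang, T. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.
- Ge, R., Huang, F., Jin, C., and Yuan, Y. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.
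- Jain, P., Jin, C., Kakade, S. M., Netrapalli, P., and Sidford, A. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.
- Jin, C., Ge, R., Netrapalli, P., Kakade, S. M., and Jordan, M. I. How to escape saddle points efficiently. *ICML*, 2017.
- Jin, C., Liu, L. T., Ge, R., and Jordan, M. I. On the local minima of the empirical risk. *NeurIPS*, 2018a.
- Jin, C., Netrapalli, P., and Jordan, M. I. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018b.
- Jin, C., Netrapalli, P., Ge, R., Kakade, S. M., and Jordan, M. I. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. arXiv:1902.04811, 2019.
- Maurer, A. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 4(1), Article 15, 2003.
- Needell, D., Srebro, N., and Ward, R. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *Math. Program.*, 155, 2016.
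- Nesterov, Y. and Spokoiny, V. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 17, 2017.
- Ren, Z., Tang, Y., and Li, N. Escaping saddle points in zeroth-order optimization: the power of two-point estimators. *ICML*, PMLR 202:28914–28975, 2023. arXiv:2209.13555.
- Vlatakis-Gkaragkounis, E.-V., Flokas, L., and Piliouras, G. Efficiently avoiding saddle points with zero order methods: no gradients required. *NeurIPS*, 2019.
- Ye, H. High-probability guarantees for random zeroth-order (stochastic) gradient descent. arXiv:2604.23613, 2026a.
- Ye, H. High-probability last-iterate guarantees for two-point Gaussian zeroth-order stochastic gradient descent. arXiv:2606.20446, 2026b.
- Zhang, H., Xiong, H., and Gu, B. Zeroth-order negative curvature finding: escaping saddle points without gradients. *NeurIPS*, 2022.

## Appendix A. Related Work

**Two-point methods.** The closest work is Ren et al. (2023), from which we take the algorithm, the decomposition (3) and the form of the guarantee. Ye (2026a,b) gives high-probability convergence bounds for two-point descent. The idea of accumulating the alignment between sampled directions and gradients over many steps, used in Proposition 1, appears in Ren et al. (2023) and Ye (2026b). For the related randomized coordinate method, Chen et al. (2025) prove almost sure avoidance of strict saddles.

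**Saddle point escape with gradients.** Comparing two runs that differ along the lowest eigenvector is due to Jin et al. (2017), and the improve-or-localize principle to Jin et al. (2018b). Jin et al. (2019) and Ren et al. (2023) reflect every perturbation. We change only the first one, as in Jin et al. (2018a). Measuring escape by exit from a ball follows Fang et al. (2019).

**Moment methods.** Low-order moments are used to control a noisy power iteration in the analysis of Oja's algorithm by Jain et al. (2016). Absorbing variance into drift is familiar from co-coercivity arguments for convex SGD (Needell et al., 2016). Proposition 3 applies both ideas to coupled zeroth-order runs with an indefinite Hessian.

## Appendix B. Proof Roadmap

Appendix C gives the two concentration inequalities. Appendix D proves Proposition 1, Appendix E proves Propositions 2 and 3, and Appendix F deduces Theorem 1.

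**Notation and elementary bounds.** We let the algorithm run indefinitely. Let $\mathcal F_t$ be generated by the draws made before step $t$, so that $x_t$ is $\mathcal F_t$-measurable, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. From (1), $\varphi\le L$ and $\alpha\iota=10^{-4}$, we get
$$
K\eta L\le\alpha,\qquad K\iota\le N\le\frac{4\iota}{\eta\varphi},\qquad ud\le R,\qquad \eta N\nu\le4\alpha\iota R=\frac R{2500}.\tag{4}
$$
The finite difference error satisfies
$$
|e(x,z)|\le\frac{\rho u^2}6\|z\|^3,\qquad |e(x,z)-e(x',z)|\le\frac{\rho u}2\|z\|^2\|x-x'\|.\tag{5}
$$
The first bound is Taylor's theorem, in which the quadratic terms cancel. The second follows from
$$
\nabla_xe(x,z)=\frac1{2u}\int_{-u}^u\big(\nabla^2f(x+sz)-\nabla^2f(x)\big)z\,ds .
$$

## Appendix C. Concentration inequalities

**Lemma 1** (Davidson & Szarek, 2001, Theorem II.13). *If $W$ is a $d\times k$ matrix of independent standard Gaussians, then $\mathbb P(\|W\|>\sqrt d+\sqrt k+s)\le e^{-s^2/2}$ for all $s\ge0$.*

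Taking $s=\sqrt{2\iota}$ shows that, with probability at least $1-e^{-\iota}$,
$$
\|WW^\top\|=\|W\|^2\le3k+9d\iota.\tag{6}
$$

The next lemma is an adapted form of the lower tail bound of Maurer (2003).

**Lemma 2.** *Let $(\mathcal H_k)_{k\ge0}$ be a filtration and let $X_k\ge0$ be $\mathcal H_{k+1}$-measurable, with $\mathbb E[X_k^2\mid\mathcal H_k]<\infty$. Fix $\lambda>0$. With probability at least $1-e^{-\iota}$, for all $n$,*
$$
\sum_{k<n}X_k\ \ge\ \sum_{k<n}\mathbb E\Big[X_k-\frac\lambda2X_k^2\ \Big|\ \mathcal H_k\Big]-\frac\iota\lambda .
$$

*Proof.* Denote the conditional expectation on the right by $a_k$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have $\mathbb E[e^{-\lambda X_k}\mid\mathcal H_k]\le1-\lambda a_k\le e^{-\lambda a_k}$. So $\exp\big(\lambda\sum_{k<n}(a_k-X_k)\big)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, the probability that it ever exceeds $e^\iota$ is at most $e^{-\iota}$. ∎

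## Appendix D. Function decrease

*Proof of Proposition 1.* For each $t<T$, apply (6) to each $Z_{t,i}$, to $\sqrt d\,Y_t/r$, to the matrix of the $m$ directions of step $t$, and to the matrix of the $mN$ directions of steps $t,\dots,t+N-1$. Outside an event of probability $(m+3)Te^{-\iota}$, we obtain for all $t<T$ and $i\le m$
$$
\|Z_{t,i}\|^2\le12d\iota,\qquad \|Y_t\|^2\le12\iota r^2,\qquad \|A_t\|\le K\iota,\qquad \Big\|\sum_{s=t}^{t+N-1}A_s\Big\|\le3N+K\iota\le4N .
$$
By (1), (4) and (5), these bounds imply
$$
\eta L\|A_t\|\le\tfrac14,\qquad \|\xi_t\|\le\sqrt{12\iota}\,r+24\rho u^2d^2\iota^2\le\nu .
$$
Smoothness and (3) now give
$$
\begin{aligned}
f(x_{t+1})-f(x_t)&\le-\eta q_t+\eta\nu\|g_t\|+L\eta^2\big(\|A_tg_t\|^2+\nu^2\big)\\
&\le-\frac{3\eta}4q_t+\frac\eta8\|g_t\|^2+3\eta\nu^2 .
\end{aligned}\tag{7}
$$
The second line uses $\|A_tg_t\|^2\le\|A_t\|q_t$, $\ \nu\|g_t\|\le\frac18\|g_t\|^2+2\nu^2$ and $\eta L\le1$.

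Given $\mathcal F_t$, the variable $q_t$ is an average of squares of $\mathcal N(0,\|g_t\|^2)$ variables. Hence $\mathbb E_tq_t=\|g_t\|^2$ and $\mathbb E_tq_t^2\le3\|g_t\|^4$. Apply Lemma 2 with $\lambda=1/(6LB)$. Outside a further event of probability $e^{-\iota}$, for all $t$,
$$
\sum_{s<t}q_s\ge\sum_{s<t}\|g_s\|^2\Big(1-\frac{\|g_s\|^2}{4LB}\Big)-6LB\iota.\tag{8}
$$

Let $\mathcal E$ be the event that all the bounds above hold. On $\mathcal E$, we show by induction on $t\le T$ that
$$
f(x_t)-f^*+\frac\eta8\sum_{s<t}\big(q_s+\|g_s\|^2\big)\le B.\tag{9}
$$
For $t=0$ this holds because $\Delta\le T\eta\nu^2=B/5$. Suppose it holds at all $s<t$. Since $f^*\le f(x_s-g_s/L)\le f(x_s)-\|g_s\|^2/(2L)$, we have $\|g_s\|^2\le2LB$ for these $s$. Then (8) yields
$$
\frac\eta2\sum_{s<t}q_s\ge\frac\eta4\sum_{s<t}\|g_s\|^2-3\eta L\iota B .
$$
Summing (7) and inserting this bound, we get
$$
f(x_t)-f^*+\frac\eta4\sum_{s<t}q_s+\frac\eta8\sum_{s<t}\|g_s\|^2\le\Delta+3T\eta\nu^2+3\eta L\iota B\le\frac B5+\frac{3B}5+\frac B5 .
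$$
This proves (9). The proposition follows because $8B/\eta=40T\nu^2$. ∎

## Appendix E. Escaping saddle points

### E.1 Improve or Localize

*Proof of Proposition 2.* For $0\le t\le T-N$, let $Q_t:=\sum_{s=t}^{t+N-1}q_s$. Each $A_s$ is positive semidefinite. So on $\mathcal E$, for any unit vector $y$ and any $k\le N$, Cauchy–Schwarz gives
$$
\sum_{s=t}^{t+k-1}y^\top A_sg_s\le\Big(\sum_{s=t}^{t+N-1}y^\top A_sy\Big)^{1/2}Q_t^{1/2}\le2\sqrt{NQ_t}.
$$
Recall also that $\|\xi_s\|\le\nu$ on $\mathcal E$. By (3),
$$
\|x_{t+k}-x_t\|\le2\eta\sqrt{NQ_t}+\eta N\nu .
$$
If $Q_t\le4000N\nu^2$, the right side is at most $128\eta N\nu\le R$ by (4), so $M_t=0$. Each $q_s$ occurs in at most $N$ of the sums $Q_t$, so $\sum_tQ_t\le40NT\nu^2$. Hence at most $T/100$ indices have $Q_t>4000N\nu^2$. ∎

### E.2 Leaving a neighborhood of a saddle point

In this subsection $x_0$ is an arbitrary starting point such that $H:=\nabla^2f(x_0)$ has smallest eigenvalue $-\gamma\le-\varphi$. The condition on $T$ in (1) is not used. Let $v$ be a unit vector with $Hv=-\gamma v$, and let $\mathcal B$ be the closed ball of radius $R$ about $x_0$. Note that $\gamma\le L$, so $\eta\gamma\le\alpha$.

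**Lemma 3 (Two moments of one step).** *Fix $x,x'\in\mathcal B$. Let $w=x-x'$ and $w^+=w-\eta\big(G_t(x)-G_t(x')\big)$. Then*
$$
\big|\mathbb E\langle v,w^+\rangle-(1+\eta\gamma)\langle v,w\rangle\big|\le2\alpha\eta\gamma\|w\|,\qquad \mathbb E\|w^+\|^2\le(1+2\eta\gamma+7\alpha\eta\gamma)\|w\|^2 .
$$

*Proof.* Put $\theta:=\alpha\gamma$, so that $\rho ud\le\rho R\le\theta$. Let $J:=\int_0^1\nabla^2f(x'+aw)\,da$. Then
$$
\nabla f(x)-\nabla f(x')=Jw,\qquad \|J\|\le L,\qquad \|J-H\|\le\theta .
$$
The vector $D:=G_t(x)-G_t(x')$ is the average of $m$ independent copies of
$$
X:=(Z^\top Jw+\hat e)Z,\qquad Z\sim\mathcal N(0,I),\qquad \hat e:=e(x,Z)-e(x',Z).
$$
By (5), $|\hat e|\le\theta\|w\|\|Z\|^2/(2d)$. We use the Gaussian moments
$$
\mathbb E\big[(Z^\top h)^2\|Z\|^2\big]=(d+2)\|h\|^2,\qquad \mathbb E\|Z\|^4\le3d^2,\qquad \mathbb E\|Z\|^6\le15d^3 .
$$

For a unit vector $y$, Cauchy–Schwarz gives $\mathbb E[\hat e\,y^\top Z]\le(\mathbb E\hat e^2)^{1/2}\le\theta\|w\|$. Therefore
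$$
\|\mathbb ED-Jw\|\le\theta\|w\|.\tag{10}
$$
It follows that $\|\mathbb Ew^+-(I-\eta H)w\|\le2\eta\theta\|w\|$, which proves the first claim.

For the second claim, we have $\mathbb E\|X\|^2\le2(d+2)\|Jw\|^2+\frac{15}2d\,\theta^2\|w\|^2$. Together with (10), this gives
$$
\mathbb E\|D\|^2\le\|\mathbb ED\|^2+\frac1m\mathbb E\|X\|^2\le\Big(2+\frac{8d}m\Big)\big(\|Jw\|^2+\theta^2\|w\|^2\big).
$$
Here $2+8d/m\le K$, because $m\le d$. Expanding $\|w-\eta D\|^2$ and using (10) and $K\eta\theta\le1$, we obtain
$$
\mathbb E\|w^+\|^2\le(1+3\eta\theta)\|w\|^2+\eta\,w^\top\big(-2J+K\eta J^2\big)w .
$$
Every eigenvalue $\lambda$ of $J$ satisfies $K\eta|\lambda|\le\alpha$ and $\lambda\ge-(1+\alpha)\gamma$. Thus $-2\lambda+K\eta\lambda^2$ is at most $0$ if $\lambda\ge0$. If $\lambda<0$, it is at most $(2+\alpha)(1+\alpha)\gamma\le(2+4\alpha)\gamma$. The second claim follows. ∎

*Proof of Proposition 3.* Let $(x_t')$ be a second run from $x_0$ with the same draws, except that $Y_0$ is replaced by its reflection $Y_0-2\langle Y_0,v\rangle v$. The two runs have the same law. Moreover $x_1-x_1'=\sigma v$, where $\sigma=-2\eta\langle Y_0,v\rangle$ is a centered Gaussian with standard deviation $s:=2\eta r/\sqrt d$. For $t\ge1$ define
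$$
z_t:=\frac{x_t-x_t'}{\sigma(1+\eta\gamma)^{t-1}},\qquad \Phi_t:=1+\|z_t-v\|^2=2+\|z_t\|^2-2\langle v,z_t\rangle .
$$
Then $\Phi_1=1$. Also $\|z_t\|^2\le2\Phi_t$ and $\Phi_t\ge1$, so $\|z_t\|\le\frac32\Phi_t$.

For $t\ge1$ the perturbation $Y_t$ cancels in the difference of the runs. So whenever $x_t,x_t'\in\mathcal B$, Lemma 3 gives
$$
\mathbb E_t\Phi_{t+1}\le\Phi_t+\alpha\eta\gamma\big(7\|z_t\|^2+4\|z_t\|\big)\le(1+20\alpha\eta\gamma)\Phi_t.\tag{11}
$$

Let $n:=\lceil2\iota/(\eta\gamma)\rceil$. Since $\eta\gamma\le1/2$, we have $(1+\eta\gamma)^n\ge e^\iota$ and $n+1\le3\iota/(\eta\gamma)\le N$. Let $\tau\ge1$ be the first time at which either run is outside $\mathcal B$, capped at $n+1$. Iterating (11) for the stopped process $\Phi_{\min\{t,\tau\}}$ yields
$$
\mathbb E\|z_\tau-v\|^2\le(1+20\alpha\eta\gamma)^n-1\le e^{60\alpha\iota}-1\le0.01.\tag{12}
$$

Suppose both runs stay in $\mathcal B$ through time $N$. Then $\tau=n+1$, and by (2),
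$$
\|z_\tau\|\le\frac{2Re^{-\iota}}{|\sigma|}\le\frac{\alpha s}{|\sigma|}.
$$
So either $|\sigma|\le2\alpha s$ or $\|z_\tau-v\|\ge\frac12$. The first event has probability at most $4\alpha/\sqrt{2\pi}$. The second has probability at most $0.04$, by (12) and Markov's inequality.

Hence, with probability at least $2/3$, one of the runs leaves $\mathcal B$ by time $N$. The runs have the same law, so each does so with probability at least $1/3$. ∎

## Appendix F. Proving the main result

*Proof of Theorem 1.* On $\mathcal E$, Proposition 1 shows that at most $40T\nu^2/\epsilon^2\le T/10$ indices $t<T$ have $\|g_t\|\ge\epsilon$. It remains to bound the size of
$$
S:=\{t<T:\ \lambda_{\min}(\nabla^2f(x_t))\le-\varphi\}.
$$

**Case 1: $T\ge100\iota N$.** Let $p_t:=\mathbb E_tM_t$. The iterates form a time-homogeneous Markov chain, so Proposition 3 gives $p_t\ge1/3$ whenever $t\in S$.

The indicator $M_t$ is $\mathcal F_{t+N}$-measurable. For each $j\in\{0,\dots,N-1\}$, apply Lemma 2 with $X_k=M_{j+kN}$, $\mathcal H_k=\mathcal F_{j+kN}$ and $\lambda=1$. Adding the $N$ inequalities shows that, outside an event of probability $Ne^{-\iota}\le Te^{-\iota}$,
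$$
\frac12\sum_{t=0}^{T-N}p_t\le\sum_{t=0}^{T-N}M_t+N\iota .
$$
On $\mathcal E$ the right side is at most $T/50$, by Proposition 2. Therefore
$$
|S|\le N+3\sum_{t=0}^{T-N}p_t\le\frac T{100}+\frac{6T}{50}<\frac T4 .
$$

**Case 2: $T<100\iota N$.** By (4),
$$
B<500\iota\,(\eta N\nu)\,\nu\le\frac{\iota R\nu}5\le\frac{\iota\alpha^3\varphi^3}{5\rho^2}<\frac{\varphi^3}{3\rho^2}.
$$
Suppose $t\in S$. Move from $x_t$ a distance $h=\varphi/\rho$ along a lowest eigenvector of the Hessian, with the sign that makes the linear term nonpositive. By Taylor's theorem,
$$
f(x_t)-f^*\ge\frac{\varphi h^2}2-\frac{\rho h^3}6=\frac{\varphi^3}{3\rho^2}>B .
$$
Proposition 1 rules this out on $\mathcal E$, so $S$ is empty there.

In both cases, the total failure probability is at most $(m+5)Te^{-\iota}\le6mTe^{-\iota}\le\delta$, by (2). Outside the failure event, at most $T/10+T/4<T/2$ of the iterates $x_0,\dots,x_{T-1}$ fail to be $(\epsilon,\varphi)$-second order stationary. ∎
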